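# Sharp speed limits for information acquisition in exact stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) writes information about the data-generating process into the trainable parameters. In a Gaussian approximation of SGD, Kobayashi and Dechant bounded the Fisher information gained per step by a drift budget plus a noise budget. We prove that neither the noise budget nor the Gaussian approximation is needed. While the parameters stay in a region where smoothness, moment and nondegeneracy conditions hold, the gain in step $k$ at learning rate $\varepsilon$ exceeds the drift budget by at most $O(\varepsilon+1/k)$. This holds for nonconvex losses, every batch size and every initial distribution. Both the leading term and the order of the remainder are optimal. For gradient noise with tail index $1<\alpha<2$, we obtain the limit $O((\varepsilon+1/k)^{2/\alpha-1})$, with an optimal exponent.

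***Introduction.—*** Each update of a learning algorithm compresses a batch of data into a small displacement of the parameters. How much information survives this compression is a basic question in the physics of learning [1,2]. Kobayashi and Dechant [3] posed it for the Fisher information $\mathcal F_k$ that the iterate $\theta_k$ carries about a data-generating parameter $z$. Using the Gaussian transition kernel of the stochastic modified equation [4], they found

$$
\mathcal J_k:=\mathcal F_{k+1}-\mathcal F_k\le \mathcal I_k^{\rm drift}+\mathcal I_k^{\rm noise}. \tag{1}
$$

The two budgets measure how the mean and the covariance of the gradient depend on $z$. Their sum is the information available to an observer who sees both ends of the step. For actual SGD, the same argument gives the full Fisher information of the mini-batch gradient. Heavy-tailed gradients [5] were left open in Ref. [3].

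For continuous-time diffusions, a change of the noise strength can be rewritten as a probability current involving the gradient of the evolving density. This underlies the entropy estimates of Bogachev, Röckner and Shaposhnikov [6] and the response bounds of Chun *et al.* [7] and Van Vu *et al.* [8]. Ren and Wang [9] obtained finite-horizon entropy bounds in terms of the coefficients. These diffusion estimates do not cover discrete non-Gaussian updates, whose transition kernels need not have densities. For sums of independent variables, the Fisher information about a translation is known to approach that of the Gaussian or stable limit [10,11], and a related loss of information occurs for coarsely sampled jump processes [12]. Those results concern state-independent increments. A recent exact information balance for SGD [13] concerns regret rather than information about $z$.

In this Letter, we replace the noise budget in Eq. (1) by a remainder of optimal order $\varepsilon+1/k$, both for the Gaussian kernel and for exact SGD. We then derive the corresponding limit for heavy tails and show that both results are sharp.

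***Exact learning dynamics.—*** We consider

$$
\theta_{k+1}=\theta_k+\varepsilon g(\theta_k,\xi_k),\qquad \theta_k\in\mathbb R^d,\quad 0<\varepsilon\le1, \tag{2}
$$

where the batches $\xi_k$ are independent, identically distributed random vectors, independent of $\theta_0$. We fix the true value of a scalar $z$; vector parameters can be treated one direction at a time. The dependence of a step on $z$ is described by a score $S(\theta,\xi)$ satisfying

$$
E\,S(\theta,\xi)=0,\qquad \bar{\mathcal I}:=\sup_\theta E\,S(\theta,\xi)^2<\infty .
$$

We assume the usual regularity under which the score $\hat S_k$ of the law of $\theta_k$ obeys

$$
\hat S_{k+1}(\theta_{k+1})=E[\hat S_k(\theta_k)+S(\theta_k,\xi_k)\mid\theta_{k+1}]. \tag{3}
$$

Then $\mathcal F_k=E\hat S_k(\theta_k)^2$. The initial law may be singular and may depend on $z$, provided $\mathcal F_0<\infty$.

Write $a=Eg$, $D=\operatorname{Cov}g$ and $\dot a=E[Sg]$, the last being the derivative of the drift with respect to $z$. The drift budget is

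$$
\mathcal I_k^{\rm drift}=E\,\iota(\theta_k),\qquad \iota=\dot a^\top D^{-1}\dot a\le\bar{\mathcal I}.
$$

We set $\iota=0$ where this expression is undefined. The framework includes two cases.

* *Exact SGD with fresh batches.* Here $\xi$ consists of $m$ samples, $-g$ is their mean loss gradient, and $S$ is the sum of their scores. The constant $\bar{\mathcal I}$ is the Fisher information of a batch.
* *The Gaussian kernel of Ref. [3], in its SGD scaling.* Here $\xi$ is standard normal, $g=a+D^{1/2}\xi$, and $S$ is the score of the transition density. Then $ES^2=\iota+\frac12\|D^{-1/2}(\partial_zD)D^{-1/2}\|_{\rm F}^2$. The average of the second term is $\mathcal I_k^{\rm noise}$.

Our remaining assumptions are local. Let $K\subset\mathbb R^d$ be closed, and let $U$ be its open $\rho_0$-neighborhood for some $\rho_0>0$.

**(H1)** On $U$, $g(\cdot,\xi)$ is $C^2$ and $S(\cdot,\xi)$ is $C^1$. There, $g,\nabla_\theta g,\nabla_\theta^2g$ are bounded by some $\Lambda(\xi)\ge1$, and $S,\nabla_\theta S$ by some $\Gamma(\xi)\ge1$.

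**(H2)** $K$ is compact and $E\Lambda^4+E\Gamma^4<\infty$. On some open set $O$, the batch $\xi$ has a positive continuous density and $\Lambda$ is locally bounded. The map $g$ is $C^1$ on $U\times O$. For each $\theta\in K$, the partial derivatives $\partial_{\xi^i}g(\theta,\xi)$, taken over all $i$ and all $\xi\in O$, span $\mathbb R^d$.

The spanning condition implies that $D$ is invertible on $K$, since an almost surely constant projection of $g$ has zero derivative on $O$. If $O$ is connected and has probability one, the converse holds too. The condition is then just the invertibility already needed to write Eq. (1). In particular, (H1) and (H2) hold on every compact set for a Gaussian kernel with smooth coefficients and invertible $D$.

Excursions from $K$ enter only through the last unit of training time:

$$
\pi_k=P\big(\theta_j\notin K\text{ for some }j\ge0\text{ with }k-1/\varepsilon\le j\le k\big).
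$$

***Drift speed limit.—*** Our main result is the following.

**Theorem 1.** *Under (H1) and (H2), there is a constant $C$, independent of $\varepsilon$, $k$ and the initial law, such that for every $k\ge0$,*

$$
\boxed{\;\mathcal J_k\le\mathcal I_k^{\rm drift}+C\Big(\varepsilon+\frac1{k+1}\Big)+\bar{\mathcal I}\,\pi_k.\;} \tag{4}
$$

To derive it, take a bounded measurable $f$ and set

$$
Pf(\theta)=Ef(\theta+\varepsilon g(\theta,\xi)),\qquad
\Delta(\theta,\xi)=f(\theta+\varepsilon g(\theta,\xi))-Pf(\theta).
$$

Both $\Delta$ and $S$ have conditional mean zero, so Eq. (3) gives

$$
E[2f\hat S_{k+1}-f^2]=E[2(Pf)\hat S_k-(Pf)^2]+E[2\Delta S-\Delta^2].
$$

The supremum of the left side over $f$ is $\mathcal F_{k+1}$, and the first term on the right is at most $\mathcal F_k$. Hence

$$
\mathcal J_k\le\mathcal I_k^{\rm drift}+\sup_fE\,Q_f(\theta_k),\qquad
Q_f:=E_\xi[2\Delta S-\Delta^2]-\iota\le\bar{\mathcal I}. \tag{5}
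$$

This is a one-step form of the variational response cost of Ref. [8]. For the Gaussian kernel, inserting $2\Delta S-\Delta^2\le S^2$ recovers Eq. (1). That estimate ignores the fact that the same $f$ must serve all starting points $\theta_k$.

To use this constraint, set $\alpha=2$ and $\gamma=1$; other values will occur for heavy tails. Call a batch *regular* if $\Lambda\le\varepsilon^{-1/\alpha}$. Let $\mu_l^\theta$ be the subprobability law after $l$ steps from $\theta$, restricted to the event that all $l$ batches are regular. The End Matter proves the following estimate.

**Proposition.** *There are $\tau\in(0,1]$ and $C$ such that, for all $\theta\in K$, $0\le l\le\tau/\varepsilon$ and bounded measurable $f$,*

$$
\int Q_f\,d\mu_l^\theta\le C(l+1)^{-\gamma}. \tag{6}
$$

Let $n=\min(k,\lfloor\tau/\varepsilon\rfloor)$. Split trajectories according to the length $l$ of the run of regular batches immediately preceding time $k$, capped at $n$. If $l<n$, the batch before that run is irregular. Apply Eq. (6) conditionally at time $k-l$ when $\theta_{k-l}\in K$, and use $Q_f\le\bar{\mathcal I}$ otherwise. This gives

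$$
EQ_f(\theta_k)\le C(n+1)^{-\gamma}
+C\,P(\Lambda>\varepsilon^{-1/\alpha})\sum_{l<n}(l+1)^{-\gamma}+\bar{\mathcal I}\pi_k. \tag{7}
$$

Under (H2), the probability in Eq. (7) is $O(\varepsilon^2)$ and the sum is at most $1/\varepsilon$. This proves Theorem 1.

Summing over steps yields

$$
\mathcal F_n-\mathcal F_0\le\sum_{k<n}\mathcal I_k^{\rm drift}+C\big[\varepsilon n+\ln(n+1)\big]+\bar{\mathcal I}\sum_{k<n}\pi_k. \tag{8}
$$

Suppose $\pi_k=O(\varepsilon)$. Over a fixed training time $\varepsilon n$, Eq. (1) allows the noise to contribute information of order $1/\varepsilon$. Equation (8) allows only $O(\ln(1/\varepsilon))$, including all non-Gaussian features of the gradient. Reference [3] observed in linear regression that the noise budget leaves no visible feature in the flow, and related this to convexity. Theorem 1 shows that it drops out of the speed limit for nonconvex losses as well.

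***Heavy-tailed gradients.—*** For infinite variance, we replace (H2) by the following assumption, which permits $K=\mathbb R^d$.

**(H3)** There are $\alpha\in(1,2)$ and $A,c>0$ such that $E[\Gamma^2;\Lambda>s]\le As^{-\alpha}$ for all $s>0$. Moreover, for all $\theta\in U$ and $s\ge1$,

$$
P\big(g(\theta,\xi)\in dh,\ \Lambda\le As\big)\ge c\,s^{-d-\alpha}\,\mathbf 1_{|h|\le s}\,dh .
$$

For example, let $g$ be a bounded field with two bounded continuous derivatives, plus multivariate Student noise with $\alpha$ degrees of freedom and a location linear in $z$. Then (H1) and (H3) hold with $K=\mathbb R^d$, so $\pi_k=0$.

**Theorem 2.** *Under (H1) and (H3), there is a constant $C$, independent of $\varepsilon$, $k$ and the initial law, such that*

$$
\boxed{\;\mathcal J_k\le C\Big(\varepsilon+\frac1{k+1}\Big)^{2/\alpha-1}+\bar{\mathcal I}\,\pi_k.\;} \tag{9}
$$

Here we use Eq. (5) with $\iota$ replaced by zero. The End Matter proves the Proposition in this case with $\gamma=2/\alpha-1\in(0,1)$. Irregular batches have probability $O(\varepsilon)$, so the middle term of Eq. (7) is $O(\varepsilon n^{1-\gamma})=O(\varepsilon^\gamma)$. Equation (9) follows. Thus, when excursions are negligible, the fraction of a batch's information that can be gained per step tends to zero as $\varepsilon\to0$ and $k\to\infty$.

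***Sharpness.—*** Start from a fixed, $z$-independent point $\theta_0$ in the interior of $K$. In every model covered by Theorem 1,

$$
n\,\iota(\theta_0)\le\liminf_{\varepsilon\to0}\mathcal F_n\le\limsup_{\varepsilon\to0}\mathcal F_n\le n\,\iota(\theta_0)+C\ln(n+1). \tag{10}
$$

In every model covered by Theorem 2 with $\dot a(\theta_0)\ne0$, there is $c>0$ such that, for large $n$,

$$
c\,n^{2-2/\alpha}\le\liminf_{\varepsilon\to0}\mathcal F_n\le\limsup_{\varepsilon\to0}\mathcal F_n\le C\,n^{2-2/\alpha}. \tag{11}
$$

Both statements are proved in the End Matter. They show that the coefficient of the drift budget in Eq. (4) and the exponent in Eq. (9) are optimal.

The remainder in Eq. (4) is also necessary. Take $g=\xi-\theta$ with $\xi\sim\mathcal N(0,z)$, at $z=1$. Then $\mathcal I^{\rm drift}=0$ and $\mathcal I^{\rm noise}=1/2$. Define $b_j=\varepsilon^2\sum_{i=1}^j(1-\varepsilon)^{-2i}$. Given $k\ge1$ and $\varepsilon\le1/2$, start from $\mathcal N(0,b_k)$. The iterate $\theta_j$ is then centered Gaussian with variance $(1-\varepsilon)^{2j}(b_k+zb_j)$, so

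$$
\mathcal F_j=\frac12\Big(\frac{b_j}{b_k+b_j}\Big)^2 .
$$

Since $b_{k+1}/b_k\ge1+\max(2\varepsilon,1/k)$, we get $\mathcal J_k\ge c(\varepsilon+1/k)$. The variances during the last unit of time are $O(\varepsilon)$, so for $K=[-1,1]$ the term $\pi_k$ is exponentially small in $1/\varepsilon$.

Finally, some continuity of the data is needed. Let the samples equal $\pm1$ with probability $z/2$ each and $0$ otherwise, where $1/3<z<1$. Take $g=\bar y-\theta$, with $\bar y$ the batch mean, and $\theta_0=0$. For transcendental $\varepsilon$, the iterate determines every past batch mean, so $\mathcal J_k$ equals the Fisher information of $\bar y$. The Cramér–Rao inequality for $\bar y^2$ gives

$$
\mathcal J_k\ge\frac1{2z^2+z(1-3z)/m}>\frac1{2z^2}=\mathcal I_k^{\rm drift}+\mathcal I_k^{\rm noise}.
$$

For such data, even Eq. (1) does not carry over to exact SGD at any batch size.

***Regression with non-Gaussian noise.—*** Consider the linear target $y=zx+\eta$ of Ref. [3], with $x\sim\mathcal N(0,H)$ and squared loss. Let $\eta$ be centered, with variance $\sigma_\eta^2$, a positive continuous density, and finite fourth moments for itself and its location score. Then (H1) and (H2) hold on compact sets, and

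$$
\iota(\theta)=\frac{mH}{\sigma_\eta^2+2H(\theta-z)^2}.
$$

Suppose $|\theta_0-z|\le C_0$. For small $\varepsilon$, the linear recursion shows that $\theta_k-z-(1-\varepsilon H)^k(\theta_0-z)$ has second moment $O(\varepsilon)$, uniformly in $k$. Divided by $(1-\varepsilon H)^k$, this quantity is a martingale. Doob's inequality gives $\pi_k=O(\varepsilon)$ for $K=\{|\theta-z|\le C_0+1\}$. Therefore, at all times,

$$
\mathcal J_k\le \frac{mH}{\sigma_\eta^2}+C\Big(\varepsilon+\frac1{k+1}\Big).
$$

For Laplace noise, a batch contains information $2mH/\sigma_\eta^2$. Asymptotically, the iterate gains at most half of this per step. Theorem 1 also covers the radial-basis model of Ref. [3], even at $m=1$, where the gradient is confined to a surface.

***Discussion.—*** We have shown that the drift budget is the sharp speed limit of SGD at small learning rates, and that heavy tails replace it by a vanishing rate. For the Gaussian kernel, Eqs. (1) and (4) both hold, so the smaller may be used. The constants depend on the model, the dimension, the batch size and $K$, and we have not optimized them. The results concern fresh batches. Repeated passes through a finite random dataset make the iterates non-Markovian given $z$ and are not covered.

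### References

[1] S. Goldt and U. Seifert, Phys. Rev. Lett. **118**, 010601 (2017).

[2] M. Weimar *et al.*, *Fisher information flow in artificial neural networks*, Phys. Rev. X **15** (2025).

[3] S. Kobayashi and A. Dechant, *Speed limits for information acquisition in stochastic learning dynamics*, arXiv:2609.08219.

[4] Q. Li, C. Tai, and W. E, Proc. ICML, 2101 (2017).

[5] U. Şimşekli, L. Sagun, and M. Gürbüzbalaban, Proc. ICML, 5827 (2019).

[6] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, J. Funct. Anal. **271**, 1262 (2016).

[7] H.-M. Chun, E. Kwon, H. Park, and J. S. Lee, arXiv:2601.16387.

[8] T. Van Vu, V. T. Vo, R. Bao, and K. Saito, arXiv:2611.26267.

[9] P. Ren and F.-Y. Wang, arXiv:2302.13500.

[10] O. Johnson and A. Barron, arXiv:math/0111020.

[11] S. G. Bobkov, G. P. Chistyakov, and F. Götze, arXiv:1204.6650 and arXiv:1205.3637.

[12] C. Duval and M. Hoffmann, *Statistical inference across time scales*, Electron. J. Stat. **5** (2011).

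[13] A. Balsubramani, arXiv:2610.00446.

[14] A. J. Stam, Inf. Control **2**, 101 (1959); N. M. Blachman, IEEE Trans. Inf. Theory **11**, 267 (1965).

[15] E. Nummelin, Z. Wahrsch. Verw. Gebiete **43**, 309 (1978).

[16] C. Rey, *Hörmander properties of discrete-time Markov processes*, arXiv:2401.01167.

## End Matter

***Localization.—*** We prove the Proposition. Since $Q_f\le\bar{\mathcal I}$, we may assume that $\varepsilon$ is small and $l$ is large. Constants never depend on $\varepsilon$, $l$ or $f$. For functions, $\|\cdot\|$ denotes the Lebesgue $L^2$ norm. For measures, $|\nu|$ denotes the mass.

Under (H2), fix $\theta^*\in K$ and consider starting points in $B(\theta^*,\rho)$, with $\rho\le\rho_0/5$ chosen below. Finitely many such balls cover $K$. Under (H3), let $\theta^*$ be the starting point and $\rho=\rho_0/5$; all constants are then uniform in $\theta^*$.

Choose a smooth map $\Pi:\mathbb R^d\to B(\theta^*,5\rho)$ with bounded derivatives that equals the identity on $B(\theta^*,4\rho)$. In the coordinate $x=\theta/\varepsilon$, define

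$$
G(x,\xi)=g(\Pi(\varepsilon x),\xi),\qquad T_\xi x=x+G(x,\xi),\qquad
\Omega_j=\{x:|\varepsilon x-\theta^*|<j\rho\}.
$$

We likewise evaluate $S,a,\dot a,D$ at $\Pi(\varepsilon x)$, and regard $f$ as a function of $x$. The dynamics and $Q_f$ are unchanged on $\Omega_4$. Globally, we now have

$$
|G|\le\Lambda,\qquad|\nabla G|\le C\varepsilon\Lambda,\qquad|\nabla^2G|\le C\varepsilon^2\Lambda,\qquad|\nabla S|\le C\varepsilon\Gamma .
$$

For regular batches, $\varepsilon\Lambda\le\varepsilon^{1-1/\alpha}$ is small. The maps $x\mapsto x+tG$, $0\le t\le1$, are therefore diffeomorphisms with Jacobian $1+O(\varepsilon\Lambda)$. Let

$$
\mathcal K\nu=E[\mathbf 1_{\rm regular}(T_\xi)_\#\nu],
$$

where $\#$ denotes the image measure. We write $\mu_l$ for $\mu_l^\theta$ in the coordinate $x$.

Set $\tau=\min(1,\rho/(4E\Lambda))$. Leaving $\Omega_2$ within $l$ steps requires $\sum_{j<l}\Lambda(\xi_j)\ge\rho/\varepsilon$. Also, $E[\exp(\varepsilon^{1/\alpha}\Lambda);\text{regular}]\le1+2\varepsilon^{1/\alpha}E\Lambda$. For $l\le\tau/\varepsilon$, Markov's inequality gives

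$$
P(\text{all $l$ batches are regular and the path leaves }\Omega_2)
\le\exp(-\rho\,\varepsilon^{1/\alpha-1}/2)\le C\varepsilon. \tag{12}
$$

***Minorization.—*** Assume (H2). We claim that there are $c,r>0$, a vector $b$ and a compact set $\mathcal O\subset O$ such that, for independent batches and every $x$,

$$
P(T_{\xi_d}\cdots T_{\xi_1}x\in dy,\ \text{all batches in }\mathcal O)\ge c\,\mathbf 1_{B(x+b,r)}\,dy, \tag{13}
$$

$$
P(T_{\xi_d}T_{\xi_d'}^{-1}\cdots T_{\xi_1}T_{\xi_1'}^{-1}x\in dy,\ \text{all batches in }\mathcal O)\ge c\,\mathbf 1_{B(x,r)}\,dy. \tag{14}
$$

Choose $\xi_j^*\in O$ and unit vectors $\mathbf n_j$ so that the matrix $\mathsf A$ with columns $\partial_{\mathbf n_j}g(\theta^*,\xi_j^*)$, $1\le j\le d$, is invertible. Write $\xi_j=\xi_j^*+t_j\mathbf n_j+\xi_j^\perp$. Let $\Phi(t)$ be the displacement produced by either composition, with the other variables fixed.

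By the chain rule, $|\mathsf A^{-1}\nabla\Phi-I|\le1/2$ in operator norm on a small ball $|t|\le t_0$, provided $\rho$, $|\xi_j^\perp|$, $|\xi_j'-\xi_j^*|$ and $\varepsilon$ are small. Thus $\Phi$ is injective, has bounded Jacobian, and covers $B(\Phi(0),2r)$ with $r=t_0/(4|\mathsf A^{-1}|)$.

Shrink those four quantities further, keeping $t_0$ fixed. Then $\Phi(0)$ lies within $r$ of $b=\sum_jg(\theta^*,\xi_j^*)$ in the first case, and within $r$ of $0$ in the second. The batch density is bounded below on these neighborhoods. Changing variables in $t$ and integrating over the remaining variables proves the claim. We also take $\rho$ small enough that $D^{-1}$ is bounded on $B(\theta^*,5\rho)$.

Fix an even probability density $\kappa$ supported in the unit ball, with $\sqrt\kappa$ smooth, and let $\kappa_s=s^{-d}\kappa(\cdot/s)$. Under either hypothesis,

$$
\mathcal K^N\delta_x\ge\beta\,\kappa_s(\cdot-x-b). \tag{15}
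$$

For some $\beta_0\in(0,1)$, the parameters are as follows.

* Under (H2): $N=d$, $s=s_0:=r$ and $\beta=\beta_0$.
* Under (H3): $N=1$, $b=0$ and $\beta=\beta_0s^{-\alpha}$, for any $s$ with $s_0:=1\le s\le\varepsilon^{-1/\alpha}/A$.

***Self-smoothing.—*** Let $\mathsf F[q]=4\|\nabla\sqrt q\|^2$ be the Fisher information of a density with respect to translations. It is convex and homogeneous of degree one, hence subadditive.

**Lemma 1.** *For $1\le l\le\tau/\varepsilon$, there is a density $q\le\mu_l$, supported in $\Omega_{7/2}$, with $|\mu_l-q|\le C/l$ and $\mathsf F[q]\le Cl^{-2/\alpha}$.*

The proof combines the Stam–Blachman score projection [14] with Nummelin splitting [15]. Smooth components of the noise are also used for regularization in Ref. [16].

*Proof.* First let $q$ be any subprobability density with $\mathsf F[q]<\infty$, and put $\varrho=\nabla\ln q$. Let $T$ be a composition of $N$ regular steps, and let $\Lambda_*$ be the sum of their envelopes $\Lambda$. Write $\mathbb E$ for integration over $X\sim q$ and these regular batches, and set $X'=TX$. The logarithmic gradient of $T_\#q$ at $X'$ is

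$$
(\nabla T)^{-\top}(\varrho-\nabla\ln\det\nabla T)=\varrho+Z,\qquad |Z|\le C\varepsilon\Lambda_*(|\varrho|+\varepsilon),
$$

with all terms evaluated at $X$. Hence the logarithmic gradient of $\mathcal K^Nq$ is $\mathbb E[\varrho+Z\mid X']$.

By Eq. (15), we can add a random mark $\mathsf B\in\{0,1\}$ such that, on $\{\mathsf B=1\}$, the pair $(X,X')$ has density $\beta q(x)\kappa_s(x'-x-b)$. Put $\varrho_s=(\nabla\ln\kappa_s)(X'-X-b)$. The identity $q*\nabla\kappa_s=\nabla q*\kappa_s$ says that $\mathbb E[\mathsf B(\varrho_s-\varrho)\mid X']=0$. For $0\le\lambda\le1$, Jensen's inequality therefore gives

$$
\mathsf F[\mathcal K^Nq]\le\mathbb E\big|(1-\lambda\mathsf B)\varrho+\lambda\mathsf B\varrho_s+Z\big|^2 .
$$

The first two terms inside the norm are orthogonal because $\int\nabla\kappa_s=0$. Their squared norms are at most $(1-\lambda\beta)\mathsf F[q]$ and $C\lambda^2\beta s^{-2}$. Since $E\Lambda_*<\infty$, and $\varepsilon\Lambda_*\le1$ on regular batches,

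$$
\mathbb E|\varrho||Z|+\mathbb E|Z|^2\le C\varepsilon(\mathsf F[q]+\varepsilon^2).
$$

Bounding the remaining cross term by the sum of squares, we obtain

$$
\mathsf F[\mathcal K^Nq]\le(1-\lambda\beta+C\varepsilon)\mathsf F[q]+C\lambda^2\beta s^{-2}+C\varepsilon^3 .
$$

Let $C_1\varepsilon\le u\le\beta_0$, with $C_1\ge8$ large. Under (H2), choose $\lambda=u/\beta_0$. Under (H3), choose $\lambda=1$ and $s=(\beta_0/u)^{1/\alpha}$. In both cases,

$$
\mathsf F[\mathcal K^Nq]\le(1-u/2)\mathsf F[q]+Cu^{1+2/\alpha}. \tag{16}
$$

Now write $l=l_0+Nj_*$ with $0\le l_0<N$. Let $0\le\zeta\le1$ be a smooth function of $\varepsilon x$, equal to one on $\Omega_2$ and supported in $\Omega_3$. Starting from $\nu_0=\mu_{l_0}$ and $q_0=0$, define

$$
\nu_{j+1}=\mathcal K^N(\zeta^2\nu_j),\qquad
q_{j+1}=\mathcal K^N(\zeta^2q_j)+\beta_0[\zeta^2(\nu_j-q_j)]*\kappa_{s_0}(\cdot-b).
$$

By induction, $0\le q_j\le\nu_j\le\mu_{l_0+Nj}$ and $|\nu_j-q_j|\le(1-\beta_0)^j$, and $\nu_j$ is supported in $\Omega_{7/2}$. Equation (12) gives $|\mu_l-\nu_{j_*}|\le C\varepsilon$ and $q_j(\Omega_2^c)\le C\varepsilon$. Integration by parts then yields

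$$
\mathsf F[\zeta^2q_j]=4\int\zeta^2|\nabla\sqrt{q_j}|^2-4\int q_j\,\zeta\,\nabla\!\cdot\!\nabla\zeta\le\mathsf F[q_j]+C\varepsilon^3 .
$$

Use Eq. (16) with $u=\min(\beta_0,C_1/(j+1))$. This bounds $\mathsf F[q_j]$ on any fixed initial range of $j$. For larger $j<j_*$, it gives

$$
\mathsf F[q_{j+1}]\le\Big(1-\frac4{j+1}\Big)\mathsf F[q_j]+C(j+1)^{-1-2/\alpha}+C(1-\beta_0)^j .
$$

Since $2/\alpha<2$, induction gives $\mathsf F[q_j]\le Cj^{-2/\alpha}$. Take $q=q_{j_*}$. ∎

***Moving weights along a step.—*** The next lemma compares averages of increments without requiring pointwise bounds on density ratios.

**Lemma 2.** *Let $\psi,\phi\ge0$ have $L^2$ norm at most one, with $\phi\in C^1$. Let $G,G'$ be $C^1$ vector fields bounded by $L$, with gradients $O(\varepsilon L)$, where $\varepsilon L$ is small. Let $|R|\le\bar R$, and let $R$ have Lipschitz constant $O(\varepsilon\bar R)$. For a bounded function $e$ and a bounded vector field $\sigma$, set*

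$$
V_G(x)=e(x+G(x))+\int_0^1\sigma(x+tG(x))\cdot G(x)\,dt,\qquad V=V_G-V_{G'} .
$$

*Then*

$$
\Big|\int\psi^2RV-\int\phi^2R\,\sigma\cdot(G-G')\Big|
\le C\bar R\,\big(\|\psi-\phi\|+L\|\nabla\phi\|+\varepsilon L\big)\big(\|\psi V\|+\|\phi e\|+L\|\phi\sigma\|\big).
$$

*Proof.* Fix $x$. Consider $\psi(x)$ and the values of $\phi$ on the segments $[x,x+G]$ and $[x,x+G']$. Let $\underline w$ be their minimum. Each such value $w$ satisfies $0\le w^2-\underline w^2\le2wh(x)$, where

$$
h(x)=|\psi-\phi|(x)+L\int_0^1\big(|\nabla\phi|(x+tG)+|\nabla\phi|(x+tG')\big)dt .
$$

Changing variables gives $\|h\|\le\|\psi-\phi\|+CL\|\nabla\phi\|$.

Multiply the identity $V=V_G-V_{G'}$ by $\underline w^2R(x)$. On the left, replace $\underline w^2$ by $\psi(x)^2$. In each term on the right, replace it by $\phi^2$ at the point where $e$ or $\sigma$ is evaluated. By Cauchy–Schwarz, the integrated error is at most

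$$
C\bar R\|h\|\big(\|\psi V\|+\|\phi e\|+L\|\phi\sigma\|\big).
$$

In the terms coming from $V_G$, substitute $y=x+tG(x)$, with $t=1$ for the $e$ term. The Jacobian is $1+O(\varepsilon L)$, while $R(x)=R(y)+O(\varepsilon L\bar R)$ and $G(x)=G(y)+O(\varepsilon L^2)$. These terms therefore equal $\int\phi^2R(e+\sigma\cdot G)$, up to $C\varepsilon L\bar R(\|\phi e\|+L\|\phi\sigma\|)$. The same holds for $G'$, and the two $e$ terms cancel. ∎

***The Proposition for finite variance.—*** Assume (H2), and put $\omega=l^{-1/2}\ge\sqrt\varepsilon$. Define

$$
v=D^{-1}\dot a,\qquad R=S-v\cdot(G-a),\qquad W=\Delta-v\cdot(G-a).
$$

The field $v$ is bounded and has Lipschitz constant $O(\varepsilon)$. Thus $R$ meets the conditions of Lemma 2 with $\bar R=C(\Gamma+\Lambda)$. At each $x$,

$$
ER=0,\qquad E[RG]=0,\qquad Q_f=2E[RW]-EW^2 . \tag{17}
$$

Set $e=f-f*\kappa_{r/4}$ and $\sigma=\nabla(f*\kappa_{r/4})-v$.

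*Step 1: a local estimate.* Fix $x_0$ and let $f_0(y)=f(y)-v(x_0)\cdot y$. Starting from $y_0\in B(x_0,r/2)$, follow the chain in Eq. (14):

$$
x_j=T_{\xi_j'}^{-1}y_{j-1},\qquad y_j=T_{\xi_j}x_j\qquad(1\le j\le d).
$$

For batches in $\mathcal O$, all these points lie in a ball $B(x_0,r_1)$ of fixed radius, and

$$
|f_0(y_j)-f_0(y_{j-1})|\le|W(x_j,\xi_j)|+|W(x_j,\xi_j')|+C\varepsilon .
$$

Sum over $j$, square, and integrate over $y_0$ and the batches. Each map $y_0\mapsto x_j$ is a diffeomorphism with Jacobian close to one. Equation (14) thus gives

$$
\iint_{B(x_0,r/2)^2}(f_0(y)-f_0(y'))^2\,dy\,dy'\le C\int_{B(x_0,r_1)}(EW^2+\varepsilon^2).
$$

Since $\kappa$ is even, on $B(x_0,r/4)$ we have $e=f_0-f_0*\kappa_{r/4}$ and $\sigma=f_0*\nabla\kappa_{r/4}+O(\varepsilon)$. Both convolution expressions are integrals of differences of $f_0$ against bounded kernels. Consequently,

$$
\int_{B(x_0,r/4)}(e^2+|\sigma|^2)\le C\int_{B(x_0,r_1)}(EW^2+\varepsilon^2). \tag{18}
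$$

*Step 2: choice of weights.* Iterating Eq. (13) gives a fixed $N'$ and $b'$ with $\mathcal K^{N'}\delta_x\ge c\mathbf 1_{B(x+b',r_1+r)}$. Take $q$ from Lemma 1 at time $l-N'$, and define

$$
\psi^2=\mathcal K^{N'}q,\qquad \phi=(\sqrt q*\kappa_{r/4})(\cdot-b').
$$

Then $\psi^2\le\mu_l$, the support of $\psi$ lies in $\Omega_4$, and $|\mu_l-\psi^2|\le C/l$. Also $\|\nabla\phi\|+\|\phi-\sqrt q\|\le C\omega$.

For a composition $T$ of $N'$ regular steps, with envelope sum $\Lambda_*$, integration along the segment from $x$ to $Tx$ gives

$$
\|\sqrt{T_\#q}-\sqrt q\|=\|\sqrt q-(\sqrt q\circ T)\sqrt{\det\nabla T}\|\le C\Lambda_*(\omega+\varepsilon).
$$

Pointwise, $\psi$ is the $L^2$ norm over batches of $\mathbf 1_{\rm regular}\sqrt{T_\#q}$. Irregular batches have probability $O(\varepsilon^2)$, so the triangle inequality gives $\|\psi-\sqrt q\|\le C\omega$. Hence

$$
\|\psi-\phi\|+\|\nabla\phi\|\le C\omega. \tag{19}
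$$

Moreover, Jensen's inequality and the choice of $N'$ imply

$$
\phi(y)^2\le C\,q(B(y-b',r/4))\le C\psi(x)^2
$$

for almost every $x$ with $|x-y|\le r_1+r/4$. We may therefore insert $\phi^2$ on the left of Eq. (18) and $\psi^2$ on the right. Integrating over $x_0$ yields

$$
\|\phi e\|+\|\phi\sigma\|\le C(\sqrt{\mathcal E}+\varepsilon),\qquad \mathcal E:=\int\psi^2EW^2 . \tag{20}
$$

*Step 3: cancellation.* Let primes refer to an independent batch, and put $L=\max(\Lambda,\Lambda')$. By Eq. (17),

$$
\int\psi^2E[RW]=\int\psi^2E[R(W-W')].
$$

All moments of $\bar R$ and $L$ used below have total degree at most four, so they are finite.

The indicator that either batch is irregular is at most $\sqrt\varepsilon L$. By Cauchy–Schwarz, such pairs contribute at most $C\sqrt{\varepsilon\mathcal E}$.

For regular pairs, the function $V$ of Lemma 2 equals $W-W'+O(\varepsilon L^2)$. Replacing $W-W'$ by $V$ costs $O(\varepsilon)$. By Eqs. (19) and (20), the expected error in Lemma 2 is at most

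$$
C\omega\,E\Big[\bar RL\big(\|\psi(W-W')\|+\varepsilon L^2+L\sqrt{\mathcal E}\big)\Big]\le C\omega(\sqrt{\mathcal E}+\varepsilon).
$$

The main term in Lemma 2 averages to

$$
\int\phi^2\sigma\cdot E[R(G-G');\text{ both regular}].
$$

Without the restriction, the expectation vanishes by Eq. (17). With it, its size is at most $2\sqrt\varepsilon\,E[\bar RL^2]$. The main term is therefore at most $C\sqrt\varepsilon(\sqrt{\mathcal E}+\varepsilon)$. Altogether,

$$
\int\psi^2Q_f\le C\omega\sqrt{\mathcal E}+C\varepsilon-\mathcal E\le C/l .
$$

The remaining measure $\mu_l-\psi^2$ contributes at most $C\bar{\mathcal I}/l$. This proves Eq. (6) under (H2). ∎

***The Proposition for heavy tails.—*** Assume (H3). Take $q$ from Lemma 1 at time $l$, and set $\psi=\sqrt q$ and $\mathcal E=\int\psi^2E\Delta^2$. Let $M$ be the largest power of two not exceeding $l^{1/\alpha}$, so that $\|\nabla\psi\|+\varepsilon\le C/M$. For $s=1,2,4,\dots,M$, define

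$$
\phi_s=\psi*\kappa_s,\qquad e_s=f-f*\kappa_s,\qquad\sigma_s=\nabla(f*\kappa_s).
$$

Then $\|\psi-\phi_s\|+s\|\nabla\phi_s\|\le Cs/M$. Young's inequality and the density bound in (H3) give

$$
\int_{B(x,s)}(e_s^2+s^2|\sigma_s|^2)\le C\int_{B(x,2s)}(f(y)-Pf(x))^2dy\le Cs^{d+\alpha}E\Delta(x,\xi)^2 .
$$

Multiply by $s^{-d}\psi(x)^2$ and integrate over $x$. Since $\phi_s^2\le\psi^2*\kappa_s$, we obtain

$$
\|\phi_se_s\|+s\|\phi_s\sigma_s\|\le Cs^{\alpha/2}\sqrt{\mathcal E}. \tag{21}
$$

As before, write $E[S\Delta]=E[S(\Delta-\Delta')]$ and $L=\max(\Lambda,\Lambda')$. By independence, $E[\Gamma^2;L>s]\le Cs^{-\alpha}$. Pairs with $L>M$ therefore contribute at most $CM^{-\alpha/2}\sqrt{\mathcal E}$ to $\int\psi^2E[S\Delta]$.

On $\{s/2<L\le s\}$, apply Lemma 2 with $\phi_s,e_s,\sigma_s$ and $R=S$. Here $V=\Delta-\Delta'$ exactly. By Eq. (21), Cauchy–Schwarz and $\Gamma\ge1$, the expected error on this event is at most $C(s/M)s^{-\alpha/2}\sqrt{\mathcal E}$. Summing over scales, using $\alpha<2$, gives

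$$
\int\psi^2E[S\Delta]=\sum_s\int\phi_s^2\sigma_s\cdot w_s+O(M^{-\alpha/2}\sqrt{\mathcal E}), \tag{22}
$$

where $w_s=E[S(G-G');\,s/2<L\le s]$. This field satisfies $|w_s|\le Cs^{1-\alpha}$ and $|\nabla w_s|\le C\varepsilon s^{1-\alpha}$.

We claim that every field $w$ with $|w|\le1$ and $|\nabla w|\le\varepsilon$ satisfies

$$
\Big|\int\phi_s^2\sigma_s\cdot w\Big|\le CM^{\alpha/2-1}\sqrt{\mathcal E}. \tag{23}
$$

For $s=M$, this follows from Eq. (21). To compare scales $s$ and $2s$, replace both weights by $\underline\phi^2$, where $\underline\phi=\min(\phi_s,\phi_{2s})$. The error is at most

$$
2\|\phi_s-\phi_{2s}\|\big(\|\phi_s\sigma_s\|+\|\phi_{2s}\sigma_{2s}\|\big)\le CM^{-1}s^{\alpha/2}\sqrt{\mathcal E}.
$$

Since $\sigma_s-\sigma_{2s}=\nabla(e_{2s}-e_s)$, integration by parts bounds the remaining difference by

$$
C(\|\nabla\underline\phi\|+\varepsilon)\,\|\underline\phi\,(e_{2s}-e_s)\|\le CM^{-1}s^{\alpha/2}\sqrt{\mathcal E}.
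$$

Summing these differences up to scale $M$ proves Eq. (23).

Because $\alpha>1$, the dyadic sum $\sum_ss^{1-\alpha}$ is bounded and $M^{-\alpha/2}\le M^{\alpha/2-1}$. Equations (22) and (23) now give

$$
\int\psi^2Q_f\le CM^{\alpha/2-1}\sqrt{\mathcal E}-\mathcal E\le CM^{\alpha-2}\le Cl^{-\gamma}.
$$

The measure $\mu_l-q$ contributes at most $C/l\le Cl^{-\gamma}$. This proves Eq. (6) under (H3). ∎

***Attainment of the limits.—*** Fix $n$ and let $\varepsilon\to0$. For $k<n$, we have $\theta_k\to\theta_0$ almost surely and $\pi_k\to0$. Under (H2), also $\mathcal I_k^{\rm drift}\to\iota(\theta_0)$. Summing Eqs. (4) and (9) gives the upper bounds in Eqs. (10) and (11).

For the lower bounds, note that almost surely

$$
\frac{\theta_n-\theta_0}{\varepsilon}-na(\theta_0)\to X:=\sum_{k<n}\big(g(\theta_0,\xi_k)-a(\theta_0)\big),
$$

$$
\sum_{k<n}S(\theta_k,\xi_k)\to Y:=\sum_{k<n}S(\theta_0,\xi_k).
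$$

The second convergence also holds in $L^1$, because the sums are bounded in $L^2$. By Eq. (3), $\hat S_n$ is the conditional expectation of the summed score given $\theta_n$. Hence

$$
\liminf_{\varepsilon\to0}\mathcal F_n\ge2E[\varphi(X)Y]-E\varphi(X)^2
$$

for every bounded continuous $\varphi$. By density, the limit inferior is at least $E[(E[Y\mid X])^2]$.

Under (H2), the test function $\varphi(X)=(D^{-1}\dot a)(\theta_0)\cdot X$ gives $n\iota(\theta_0)$, which proves Eq. (10).

Under (H3), evaluate all coefficients at $\theta_0$ and take $p=n^{-1/\alpha}\dot a/|\dot a|$. The tail bound and centering imply

$$
\big|1-E\,\mathrm e^{ip\cdot(g-a)}\big|\le C\,E\min(|p|^2\Lambda^2,|p|\Lambda)\le C/n .
$$

Dominated convergence gives $E[S\mathrm e^{ip\cdot(g-a)}]=ip\cdot\dot a+o(|p|)$. By independence, for large $n$,

$$
|E[Y\mathrm e^{ip\cdot X}]|=n\,\big|E\,\mathrm e^{ip\cdot(g-a)}\big|^{n-1}\,\big|E[S\mathrm e^{ip\cdot(g-a)}]\big|\ge c\,n^{1-1/\alpha}.
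$$

The square of the left side is at most $E[(E[Y\mid X])^2]$, which proves Eq. (11). ∎
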